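# The Worst-Case Secret Randomness Needed to Manage a Repeated Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game manager observes i.i.d. random events and suggests actions to the $N$ players of a finite repeated game. Each player decides once whether to participate, and the suggestions do not react to this decision. This paper asks how many secret random bits per slot the manager needs when a non-participant knows its algorithm and sees all past events and suggestions. Every coarse correlated equilibrium can be implemented, with no long-run gain from opting out, at a rate $C(\pi)$ given by a water-filling formula. The formula depends only on the event distribution $\pi$ and the numbers of actions. For $N\ge3$ players with $m$ actions each, it is the exact worst-case rate for every $\pi$. It equals $\log_2(1+N(m-1))$ for static games and, for fixed $m$, decays exponentially in $N$ when the players observe independent fair bits. In suitable constant-sum games, a fraction $1-O(\log N/N)$ of this rate is needed whichever equilibrium is chosen. An online algorithm that does not know $\pi$ stays within the rate $C(\pi)$ and achieves near-optimal fairness with polynomial convergence time.

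## I. Introduction

Suppose $N\ge 2$ players share a *game manager* over slots $t\in\{0,1,2,\ldots\}$, as in the model of Neely [1]. Nature draws event vectors $\omega(t)=(\omega_0(t),\ldots,\omega_N(t))$ independently from a distribution $\pi$ on a finite set $\Omega=\Omega_0\times\cdots\times\Omega_N$. Player $i$ sees $\omega_i(t)$ and has $m_i\ge2$ actions. The manager sees all of $\omega(t)$ and selects a vector $\alpha(t)$ of suggestions. A *participant* agrees at the outset to follow every suggestion. A *non-participant* acts without seeing the current suggestion, and her absence does not change what the others are told. A coarse correlated equilibrium (CCE) [1][2] is a stationary suggestion rule under which nobody prefers to opt out.

The drift-plus-penalty algorithm of [1] nearly maximizes a concave fairness function while meeting the CCE constraints on time average. It is left open there whether a player who knows the algorithm can profit from time-varying deviations. The algorithm flips no coins, so in a static game such a player can predict it perfectly. This raises a quantitative question: *how many secret random bits per slot does a manager need to keep everyone participating?*

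The answer comes from a resource allocation problem. An *allocation* is a family of nonnegative integers $b_i(\omega)$ that satisfies:
$$\sum_{\omega:\,\omega_i=v}b_i(\omega)\le m_i-1\qquad\forall i\in\{1,\ldots,N\},\ \forall v\in\Omega_i. \tag{1}$$
With logarithms in base 2, define:
$$C(\pi)=\max_{b}\ \sum_{\omega\in\Omega}\pi[\omega]\log\Big(1+\sum_{i=1}^N b_i(\omega)\Big). \tag{2}$$
Thus each observation of each player carries a budget, which is spread over the event vectors consistent with that observation. The form is that of water-filling on a fading multiple access channel, with integer powers.

### A. Contributions and related work

The results are as follows.

- Every CCE of every game can be implemented with at most $C(\pi)$ bits per slot. If $N\ge3$ and all $m_i$ are equal, then for every $\pi$ some CCE of some game needs exactly this rate (Theorem 1).
- If all $m_i$ are equal, there is a constant-sum game in which no choice of equilibrium avoids a constant fraction of this rate. The fraction tends to 1 as $N$ grows (Theorem 2).
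- An online algorithm stays within this rate without knowing $\pi$ (Theorem 3).
- For almost all utilities and a smooth increasing fairness function, the unmodified algorithm of [1] is nearly unexploitable when its parameter $V$ is large and the players can rarely guess $\omega(t)$ (Theorem 4).
- For static two-action games in which a gain of $\epsilon$ is tolerated, the worst-case rate is $\log\min[N,\epsilon^{-2}]$ up to an additive constant (Theorem 5).

Entropy constraints in two-player zero-sum repeated games are treated by Neyman and Okada [3], Gossner and Vieille [4], and Valizadeh and Gohari [5]. The present paper borrows their slot-by-slot entropy accounting and their use of time sharing. Cuff [6] studies a rate-limited helper who observes the state of a zero-sum game. Hubáček, Naor, and Ullman [7] give conditions under which repeated-game Nash equilibria need randomness linear in the horizon. These works fix a game, whereas this paper determines the worst case for a mediator as a function of the information structure.

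A second line of work counts the action vectors in the support of a one-shot equilibrium. Germano and Lugosi [8] obtain sparse correlated equilibria by counting constraints. Approximate equilibria are treated in [9][10], and the two-player support complexity of approximate correlated equilibria was recently settled in [11]. Support lower bounds do not by themselves give rate lower bounds, since a large support can have small entropy and the manager can vary its rule over time.

The static upper bound below is a small refinement of constraint counting. The main new points are formula (2) and its converses. The matching step in Lemma 1 resembles the rounding method of [12]. The games in Theorem 2 are event-dependent versions of harmonic games [13], and Theorem 4 is a purification result in the spirit of [14].

## II. Static games

This section illustrates the problem when there are no random events. Formal definitions follow in Section III.

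### A. Predictable suggestions

In the example of [1, Section II], no CCE gives player 1 more than $3.88$. Her best response to each action of player 2 earns at least $4$. Hence she strictly prefers to leave any deterministic manager whose time averages form a CCE.

### B. A simple example

The only CCE of matching pennies is uniform over the four action pairs. Sampling it afresh costs two bits per slot. Suppose the manager instead flips one coin per slot. On even slots it suggests $(H,H)$ or $(T,T)$, and on odd slots it suggests $(H,T)$ or $(T,H)$.

No single slot is an equilibrium, because one player is sure to lose. However, each participant wins half the time, and a non-participant always faces a fresh fair coin. The one-time participation agreement therefore cuts the cost in half.

### C. Many players

Suppose the players form pairs that play unrelated $2\times2$ games. Any collection of distributions on four points has a coupling of entropy at most four bits [15]. Hence four bits per slot serve any number of pairs. This might suggest that a bounded rate always suffices when every player has two actions. Theorem 2 shows that it does not.

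## III. Stochastic games

### A. Policies and managers

Let $\mathcal A_i=\{0,\ldots,m_i-1\}$, $\mathcal A=\prod_i\mathcal A_i$, and $m=\max_i m_i$. The utilities $\hat u_i(\alpha,\omega)$ lie in $[0,1]$. Write $\alpha_{\bar i}$ for the actions of all players except $i$.

A *policy* is a conditional mass function $P[\alpha|\omega]$. Policies that agree wherever $\pi[\omega]>0$ are identified. With $H$ denoting Shannon entropy, define:
$$
\begin{aligned}
U_i(P)&=\sum_{\omega}\sum_\alpha\pi[\omega]P[\alpha|\omega]\,\hat u_i(\alpha,\omega),\\
D_{i,v}^{\beta}(P)&=\sum_{\omega:\,\omega_i=v}\sum_\alpha\pi[\omega]P[\alpha|\omega]\,\hat u_i((\beta,\alpha_{\bar i}),\omega),\\
D_i(P)&=\sum_{v\in\Omega_i}\max_{\beta\in\mathcal A_i}D_{i,v}^{\beta}(P),\\
h(P)&=\sum_\omega\pi[\omega]\,H(P[\cdot|\omega]).
\end{aligned}
$$
The convex function $D_i(P)$ is the best utility available to player $i$ as a non-participant. A policy is a CCE if $D_i(P)\le U_i(P)$ for all $i$. This is equivalent to the definition in [1, Section III].

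A *manager* chooses $\alpha(t)$ using the events up to slot $t$ and private randomness that is independent of the events. Let $\mathcal H(t)$ consist of all event vectors and suggestion vectors before slot $t$. A non-participant knows the algorithm, $\pi$, $\mathcal H(t)$, and her own current event. She therefore faces the random policy:
$$P_t[\alpha|\omega]=\Pr[\alpha(t)=\alpha\mid\omega(t)=\omega,\mathcal H(t)].$$
For $T\ge 1$, define:
$$
\overline P(T)=\frac1T\sum_{t<T}\mathbb E[P_t],\qquad
G_i(T)=\frac1T\sum_{t<T}\mathbb E[D_i(P_t)-U_i(P_t)],\qquad
R(T)=\frac1T\sum_{t<T}\mathbb E[h(P_t)].
$$
The value $G_i(T)$ is the largest average gain that player $i$ can obtain by opting out.

- The manager is *secure* if $\limsup_T G_i(T)\le0$ for all $i$.
- It *implements* $P$ if $\overline P(T)\to P$.
- Its *rate* is $\limsup_T R(T)$.

By convexity, any policy implemented by a secure manager is a CCE. Since future events are independent of the past, the chain rule gives:
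$$T\,R(T)=H\big(\alpha(0),\ldots,\alpha(T-1)\mid\omega(0),\ldots,\omega(T-1)\big). \tag{3}$$
A manager driven by fair bits must read at least this many on average. The interval algorithm [16] generates the suggestions causally with at most three more. Thus the rate measures secret bits per slot.

### B. The worst-case rate

**Theorem 1.** Fix $\pi$ and the action sets.

(a) For all utility functions, every CCE is implemented by a secure manager of rate at most $C(\pi)$.

(b) Suppose $N\ge3$ and $m_i=m$ for all $i$. There are utility functions and a CCE $P$ such that every secure manager implementing $P$ satisfies $\liminf_T R(T)\ge C(\pi)$.

The proof occupies the next two subsections. For a static game, (2) gives $C=\log(1+\sum_i(m_i-1))$. In general, define:
$$g_i=\sum_{v\in\Omega_i}\max_{\omega:\,\omega_i=v}\pi[\omega].$$
This is the best probability with which player $i$ can guess $\omega(t)$ from $\omega_i(t)$. Jensen's inequality gives $C(\pi)\le\log(1+\sum_i(m_i-1)g_i)$.

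If $\pi$ is uniform on $\Omega$, define:
$$\rho=\frac{\sum_{i=1}^N(m_i-1)|\Omega_i|}{|\Omega|}.$$
Then $C(\pi)=\log(1+\rho)$ for integer $\rho$, with linear interpolation between integers. Concavity gives the upper bound. For equality, start with the fractional allocation $b_i(\omega)=(m_i-1)|\Omega_i|/|\Omega|$. By integrality of network flows, it can be rounded so that every budget is exhausted and every $\sum_i b_i(\omega)$ is $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$.

The numerator of $\rho$ is essentially the number of virtual queues in [1], so the rate is set by the number of queues per event vector. For example, suppose $\omega_0$ is constant, each player sees an independent fair bit, and all $m_i=m$. Then $C(\pi)=(m-1)N2^{1-N}$ whenever this value is at most 1.

### C. Sparse policies

Say that a linear equation in $P$ has *label* $(i,v)$ if it involves only variables $P[\alpha|\omega]$ with $\omega_i=v$.

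**Lemma 1.** Consider the polytope of policies that satisfy a system of labeled equations, with at most $r_i$ equations for each label $(i,v)$. At any vertex $P$, the support of $P[\cdot|\omega]$ has size $1+\sum_i b_i(\omega)$ for each $\omega$, where the $b_i(\omega)$ are nonnegative integers with $\sum_{\omega:\omega_i=v}b_i(\omega)\le r_i$.

*Proof.* Let $k(\omega)$ be the support size. For each $\omega$, fix one supported action vector and form the $k(\omega)-1$ directions that move probability from it to another supported vector. Form a matrix with a row for each equation and a column for each direction, whose entries record the effect of the direction on the equation.

A nonzero null vector would give a perturbation of $P$ that is feasible with both signs. Hence the columns are independent, and some square submatrix that uses all of them is nonsingular. A nonzero term of its determinant matches the columns to distinct rows through nonzero entries. A column belonging to $\omega$ can only be matched to a row labeled $(i,\omega_i)$ for some $i$. Let $b_i(\omega)$ count these matches. ∎

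**Lemma 2.** Every policy $P$ is a convex combination $\sum_j\lambda_jP^{(j)}$ in which:

(a) For all $i,v,j$, the difference $D^\beta_{i,v}(P^{(j)})-D^\beta_{i,v}(P)$ does not depend on $\beta$.

(b) Each $P^{(j)}$ has support sizes $1+\sum_i b_i(\omega)$ for some allocation $b$.

(c) The number of terms is at most $1+\sum_\omega(|\operatorname{supp}P[\cdot|\omega]|-1)$.

The same holds with $\Omega$ replaced by any subset and $\pi$ replaced by any nonnegative weights.

*Proof.* Consider the policies $P'$ that satisfy:
$$D^\beta_{i,v}(P')-D^0_{i,v}(P')=D^\beta_{i,v}(P)-D^0_{i,v}(P)\qquad\forall i,\ \forall v,\ \forall\beta\ne0.$$
This polytope contains $P$ and has $m_i-1$ equations labeled $(i,v)$. Apply Carathéodory's theorem in the face of policies supported within the support of $P$. The resulting vertices satisfy (a) and (c), and Lemma 1 gives (b). No property of the weights or of the event set was used. ∎

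*Proof (Theorem 1a).* Decompose the CCE $P$ by Lemma 2. Part (a) of the lemma gives:
$$D_i(P^{(j)})-D_i(P)=\sum_v\big[D^0_{i,v}(P^{(j)})-D^0_{i,v}(P)\big].$$
By linearity, the right side averages to zero under $\lambda$. Therefore:
$$\sum_j\lambda_jD_i(P^{(j)})=D_i(P)\le U_i(P)=\sum_j\lambda_jU_i(P^{(j)}).$$
Fix a deterministic schedule $j(t)$ with limiting frequencies $\lambda_j$, and sample from $P^{(j(t))}$ with fresh randomness on slot $t$. This manager is secure and implements $P$. Part (b) of the lemma gives $h(P^{(j)})\le C(\pi)$ for every $j$. ∎

### D. Test actions

The converses in Theorems 1 and 2 use the following compactness fact.

**Lemma 3.** Let $\Psi\ge0$ be a continuous function of policies, and suppose $h\ge c$ wherever $\Psi=0$. If $\frac1T\sum_{t<T}\mathbb E[\Psi(P_t)]\to0$, then $\liminf_TR(T)\ge c$.

*Proof.* Fix $\delta>0$. The function $\Psi$ is bounded away from zero on the compact set $\{h\le c-\delta\}$. Hence $h+\kappa\Psi\ge c-\delta$ everywhere for some constant $\kappa$. Take time average expectations and let $\delta\to0$. ∎

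Assume $m_i=m$ for the rest of this section. The utilities constructed below can be negative. A common increasing affine map moves them into $[0,1]$ without affecting equilibria or security.

Fix an allocation $b$ that vanishes wherever $\pi[\omega]=0$. By (1), there are sets $\mathcal B_i(\omega)\subseteq\{1,\ldots,m-1\}$ of size $b_i(\omega)$ that are disjoint over event vectors with the same $\omega_i$. A *test at $\omega$* is a pair $(i,\beta)$ with $\beta\in\mathcal B_i(\omega)$. Define:
$$e_{i,\beta}(\alpha)=1\{\alpha_i=\beta\}-1\{\alpha_i=0\}.$$
Given a function $f^\omega_{i,\beta}(\alpha_{\bar i})$ for each test, consider the utility:
$$\hat u_i(\alpha,\omega)=\sum_{\beta\in\mathcal B_i(\omega)}e_{i,\beta}(\alpha)\,f^\omega_{i,\beta}(\alpha_{\bar i}). \tag{4}$$

**Lemma 4.** If player $i$ has utility (4), then $D_i(P)\ge0$ for every policy $P$. Equality holds if and only if each of her test functions $f^\omega_{i,\beta}$ has mean zero under $P[\cdot|\omega]$.

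*Proof.* The utility sums to zero over her own actions, so $\sum_\beta D^\beta_{i,v}(P)=0$ for each $v$. Thus $D_i(P)\ge0$, with equality exactly when all $D^\beta_{i,v}(P)$ vanish. For $\beta\in\mathcal B_i(\omega)$, disjointness gives:
$$D^\beta_{i,\omega_i}(P)=\pi[\omega]\sum_\alpha P[\alpha|\omega]f^\omega_{i,\beta}(\alpha_{\bar i}).$$
Unassigned nonzero actions have value zero, and the value of action 0 is minus the sum of the others. ∎

The next lemma chooses tests that determine a distribution completely while leaving participants no surplus.

**Lemma 5.** Suppose $N\ge3$, and let $k-1$ distinct pairs $(i,\beta)$ with $\beta\ne0$ be given. There are a set $S\subseteq\mathcal A$ of size $k$ and functions $f_{i,\beta}(\alpha_{\bar i})$ such that:

(a) Their restrictions to $S$ form a basis of the functions on $S$ that sum to zero.

(b) $\sum_{\alpha\in S}e_{i,\beta}(\alpha)f_{i,\beta}(\alpha_{\bar i})=0$ for each given pair.

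*Proof.* See Appendix A. ∎

*Proof (Theorem 1b).* Let $b$ attain (2), and put $k(\omega)=1+\sum_ib_i(\omega)$. Apply Lemma 5 to the tests at each $\omega$ to obtain a set $S(\omega)$ and test functions. Give every player the utility (4), and let $P[\cdot|\omega]$ be uniform on $S(\omega)$. Lemmas 4 and 5(a) give $D_i(P)=0$, and Lemma 5(b) gives $U_i(P)=0$. Hence $P$ is a CCE with $h(P)=C(\pi)$.

Define the continuous nonnegative function:
$$\Psi(P')=\sum_iD_i(P')+\sum_\omega\pi[\omega]\sum_{\alpha\notin S(\omega)}P'[\alpha|\omega].$$
Suppose $\Psi(P')=0$ and $\pi[\omega]>0$. Then $P'[\cdot|\omega]-P[\cdot|\omega]$ is supported on $S(\omega)$ and sums to zero. By Lemma 4 it is orthogonal to a basis of such functions, so it vanishes. Thus $P$ is the only zero of $\Psi$.

Now take a secure manager that implements $P$. The time average of $\mathbb E[D_i(P_t)]$ equals $G_i(T)+U_i(\overline P(T))$. It is nonnegative and has $\limsup$ at most zero, so it tends to zero. The second term of $\Psi$ is linear and vanishes at $P$, so its time average expectation also tends to zero. Lemma 3 completes the proof. ∎

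### E. Games in which every equilibrium is expensive

Theorem 1(b) prescribes the equilibrium. The next theorem shows that the freedom to choose it helps little in the worst case, whatever the fairness function.

**Theorem 2.** Suppose $N\ge2$ and $m_i=m$ for all $i$. For every $\pi$ there is a constant-sum game in which every secure manager satisfies:
$$\liminf_{T\to\infty}R(T)\ge\max\left[\frac16,\ 1-\frac{4+2\log_mN}{N}\right]C(\pi).$$

*Proof.* Let $b$ attain (2), and fix an integer $s$ with $1\le s<N$. Designate $s$ players as *hiders* and the rest as *testers*. Put $k(\omega)=1+\sum_{\text{testers }i}b_i(\omega)$. Concavity gives $\log(1+x)\ge(x/y)\log(1+y)$ for $0\le x\le y$ and $y>0$. Averaging over all sets of $s$ hiders therefore shows that some choice satisfies:
$$\sum_\omega\pi[\omega]\log k(\omega)\ge(1-s/N)\,C(\pi). \tag{5}$$
Rename these hiders $1,\ldots,s$. They have $M=m^s$ joint actions. Both values of $s$ used below ensure $M\ge k(\omega)$ for all $\omega$.

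For each $\omega$, partition the joint actions of the hiders into $k(\omega)$ cells whose sizes differ by at most one. Assign the testers' $k(\omega)-1$ tests at $\omega$ to distinct cells. The test assigned to cell $E$ uses the function:
$$1\{(\alpha_1,\ldots,\alpha_s)\in E\}-|E|/M.$$
Give the testers the utilities (4), and let $w(\alpha,\omega)$ be their sum.

Let $w_j$ be the average of $w$ over independent uniform values of $\alpha_{j+1},\ldots,\alpha_s$. Then $w_s=w$. Also $w_0=0$, because each test function has mean zero under uniform play. Give hider $j$ the utility $w_{j-1}-w_j$. The utilities of all players now sum to zero. Each hider's utility averages to zero over her own action, so $D_i\ge0$ for hiders as well as testers.

Let $\Psi=\sum_iD_i$. Since $\sum_iU_i=0$, the time average of $\mathbb E[\Psi(P_t)]$ equals $\sum_iG_i(T)$. This tends to zero for a secure manager. If $\Psi(P)=0$, Lemma 4 shows that every tested cell $E$ has probability $|E|/M$, and hence so does the remaining cell. The entropy of an action vector is at least minus the logarithm of the largest cell probability. Lemma 3 now gives:
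$$\liminf_TR(T)\ge\sum_\omega\pi[\omega]\log\frac{M}{\lceil M/k(\omega)\rceil}. \tag{6}$$

First take $s=\lceil N/2\rceil$, so that $k\le1+s(m-1)\le M$. Put $q=\lceil M/k\rceil$. If $q=1$, then $M/q=k$. If $q\ge2$, then $M/q\ge((q-1)k+1)/q\ge(k+1)/2$. In both cases $M/q\ge\sqrt k$. Since $1-s/N\ge1/3$, inequalities (5) and (6) give the bound $C(\pi)/6$.

Next take $s=1+\lceil2\log_mN\rceil$. One may assume $s<N$, as otherwise the second term of the maximum is negative. Now $M\ge N^2m\ge Nk$, so $q/M\le(1+1/N)/k$. Hence $\log(M/q)\ge(1-1.5/N)\log k$ for $k\ge2$, and trivially for $k=1$. Combining this with (5) and (6) gives the second bound. ∎

## IV. Lyapunov optimization

Let $\phi$ be a continuous concave fairness function on $[0,1]^N$. Let $\phi^*$ be the maximum of $\phi(U_1(P),\ldots,U_N(P))$ over all CCEs. The manager in this section does not know $\pi$.

### A. The drift-plus-penalty rules

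The algorithm of [1] has a parameter $V>0$, auxiliary variables $\gamma_i(t),\theta_{i,v}(t)\in[0,1]$, and initially empty virtual queues:
$$
\begin{aligned}
Q_i(t+1)&=\max\Big[Q_i(t)+\sum_v\theta_{i,v}(t)-u_i(t),\,0\Big],\\
J^\beta_{i,v}(t+1)&=\max\big[J^\beta_{i,v}(t)+u^\beta_{i,v}(t)-\theta_{i,v}(t),\,0\big],\\
Z_i(t+1)&=Z_i(t)+\gamma_i(t)-u_i(t).
\end{aligned}
$$
With ties broken in a fixed order, the queue vector $X(t)$ determines a max-weight rule $a_t:\Omega\to\mathcal A$. This rule depends only on events before slot $t$ and is viewed as a deterministic policy. Here $u_i(t)$ is the utility of player $i$ at $a_t(\omega(t))$. The value $u^\beta_{i,v}(t)$ is her utility after switching to $\beta$, multiplied by $1\{\omega_i(t)=v\}$.

Let $B=N+\frac12\sum_im_i$ and $K=2B+2V(\max\phi-\phi^*)$. Let $\overline\gamma(n)=\frac1n\sum_{t<n}\mathbb E[\gamma(t)]$. Theorem 1 of [1] states that for all $n\ge1$:
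$$\phi(\overline\gamma(n))\ge\phi^*-B/V,\qquad\mathbb E\|X(n)\|_2\le\sqrt{Kn}. \tag{7}$$

**Lemma 6.** Let $\hat P_n$ be the uniform mixture of $a_0,\ldots,a_{n-1}$. Then:

(a) $\mathbb E[D_i(\hat P_n)-U_i(\hat P_n)]\le\sqrt{m|\Omega_i|/n}+\sqrt{2K|\Omega_i|/n}$.

(b) $|\mathbb E[U_i(\hat P_n)]-\overline\gamma_i(n)|\le\sqrt{K/n}$.

*Proof.* Let $y^\beta_v=\frac1n\sum_{t<n}u^\beta_{i,v}(t)$ and $y=\frac1n\sum_{t<n}u_i(t)$, so that $\mathbb E[y]=\mathbb E[U_i(\hat P_n)]$. Summing the queue updates and using Cauchy–Schwarz gives:
$$\sum_v\max_\beta y_v^\beta-y\le\frac{Q_i(n)+\sum_v\max_\beta J^\beta_{i,v}(n)}{n}\le\frac{\sqrt{2|\Omega_i|}\,\|X(n)\|_2}{n}.$$
Let $p_v=\Pr[\omega_i(t)=v]$. The difference $y_v^\beta-D^\beta_{i,v}(\hat P_n)$ is an average of $n$ martingale differences, each of variance at most $p_v$. Its largest absolute value over $\beta$ therefore has mean at most $\sqrt{mp_v/n}$. Summing over $v$ and using (7) proves (a). Summing the updates of $Z_i$ and using (7) proves (b). ∎

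### B. A secure algorithm

It is suggested in [1] that the manager run the above algorithm in the background and play its time averages. The following algorithm carries out that suggestion with little randomness. The background queues are always updated with $a_t(\omega(t))$, whatever is actually suggested.

On slot 0, use $a_0$. For $n\in\{1,2,4,\ldots\}$, *epoch $n$* consists of slots $n,\ldots,2n-1$. Divide it into *frames* of $\lceil\sqrt n\rceil$ slots, the last possibly shorter.

- *Start of an epoch:* Let $\hat\pi$ be the empirical distribution of the first $n$ event vectors, and let $W=\{\omega:\hat\pi[\omega]\ge n^{-1/2}\}$. Apply Lemma 2 on $W$ with weights $\hat\pi$, writing the restriction of $\hat P_n$ as $\sum_j\lambda_jP^{(j)}$.
- *Start of a frame:* Draw $j$ with probability $\lambda_j$. Also draw a hash function $\sigma:\Omega\to\{0,\ldots,n-1\}$ whose values are uniform and pairwise independent [17]. A random affine map over $GF(2)$ does this with $(\lceil\log|\Omega|\rceil+1)\log n$ bits.
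- *Suggested actions:* Observe $\omega=\omega(t)$. If $\omega\in W$, draw $\alpha(t)$ afresh from $P^{(j)}[\cdot|\omega]$. Otherwise suggest $a_{\sigma(\omega)}(\omega)$.

### C. Performance analysis

**Theorem 3.** For every game, every $\pi$, and every $T\ge2$, this algorithm satisfies:

(a) $G_i(T)\le5\sqrt{m|\Omega_i|}\;T^{-1/4}+4\sqrt{K|\Omega_i|/T}$ for all $i$. In particular, it is secure.

(b) The vector with entries $U_i(\overline P(T))$ is within $3\sqrt{K/T}$, in each entry, of a vector whose fairness is at least $\phi^*-B/V$.

(c) $R(T)\le C(\pi)+O\big(T^{-1/2}\log T\,\log(2|\Omega|)\big)$, with an absolute implied constant.

*Proof.* Fix a frame of epoch $n$, and let $P'$ be the policy it uses. Condition on the first $n$ event vectors. Then $P'$ has mean $\hat P_n$. Split $D^\beta_{i,v}(P')-D^\beta_{i,v}(\hat P_n)$ into three terms.

The first term is the contribution of $W$, computed with weights $\hat\pi$. It has mean zero and, by Lemma 2(a), does not depend on $\beta$.

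The second term corrects these weights to $\pi$. Its absolute value is at most $\sum_{\omega\in W:\omega_i=v}|\pi[\omega]-\hat\pi[\omega]|$. Since $|W|\le\sqrt n$, these bounds sum over $v$ to at most $n^{1/4}\|\pi-\hat\pi\|_2$.

The third term is the contribution of events outside $W$. It has mean zero, and pairwise independence bounds its variance by $\frac14\sum_{\omega\notin W:\omega_i=v}\pi[\omega]^2$. Maximizing its absolute value over $\beta$ and summing over $v$ gives an expectation of at most:
$$\tfrac12\sqrt{m|\Omega_i|}\Big(\sum_{\omega\notin W}\pi[\omega]^2\Big)^{1/2}\le\tfrac12\sqrt{m|\Omega_i|}\,\big(n^{-1/4}+\|\pi-\hat\pi\|_2\big).$$

Now remove the conditioning. Using $\mathbb E\|\pi-\hat\pi\|_2\le n^{-1/2}$ and Lemma 6(a) gives:
$$\mathbb E[D_i(P')-U_i(P')]\le3\sqrt{m|\Omega_i|}\,n^{-1/4}+\sqrt{2K|\Omega_i|/n}.$$
For each slot $t$ of the frame, $P_t=\mathbb E[P'\mid\mathcal H(t)]$. By convexity the same bound holds for $P_t$. It also holds on slot 0 with $n=1$. Averaging over $t<T$ and using $n\ge(t+1)/2$ proves (a).

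The expected utility on a slot of epoch $n$ is $\mathbb E[U_i(\hat P_n)]$, and the same is true of slot 0 with $n=1$. By Lemma 6(b), the time average is within $3\sqrt{K/T}$ of the corresponding average of the vectors $\overline\gamma(n)$. Concavity and (7) prove (b).

By Lemma 2(b), the support sizes of $P'$ come from an allocation that is zero outside $W$. The constraints (1) do not involve the event probabilities, so $h(P')\le C(\pi)$ however inaccurate $\hat\pi$ may be. Since $P'$ is independent of the current event, (3) shows that $TR(T)$ is at most $TC(\pi)$ plus the entropy of the frame draws given the events. By Lemma 2(c), the index $j$ takes at most $n^{3/2}$ values. Each frame thus contributes $O(\log T\log(2|\Omega|))$ bits, and $O(\sqrt T)$ frames begin before slot $T$. This proves (c). ∎

All error terms that vanish with $T$ fall below $\epsilon$ after a number of slots polynomial in $1/\epsilon$, $m$, $K$, $\max_{i\ge1}|\Omega_i|$, and $\log|\Omega|$. As in [1], this bounds convergence time and not the cost of the max-weight search.

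### D. The unmodified algorithm

Section II shows that the algorithm of [1] can be exploited. The next theorem shows that random events typically limit the gain.

**Theorem 4.** Fix $\pi$. Suppose $\phi$ is continuously differentiable on a neighborhood of $[0,1]^N$, with positive partial derivatives. For Lebesgue almost all utility functions with values in $[0,1]$, the manager that suggests $a_t(\omega(t))$ satisfies:
$$\limsup_{V\to\infty}\ \limsup_{T\to\infty}G_i(T)\le\sum_{j=1}^N(m_j+1)g_j\qquad\forall i.$$

*Proof.* See Appendix B. ∎

If the players observe independent fair bits, the bound is at most $(m+1)N2^{1-N}$. The exceptional set of utilities cannot be removed. Consider matching pennies with no player events and a payoff-irrelevant $\omega_0$ that is uniform on a large set. Each $g_j$ is small, yet the suggestions never depend on $\omega_0$, so a non-participant wins every slot.

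## V. Approximate security in a special case

Consider static games with $m_i=m$ for all $i$. Call a manager *$\epsilon$-secure* if $\limsup_TG_i(T)\le\epsilon$ for all $i$. Let $R_\epsilon$ be the supremum, over games and their CCEs, of the infimum rate of an $\epsilon$-secure implementation.

**Theorem 5.** There is an absolute constant $c$ such that for all $N,m\ge2$ and $\epsilon\in(0,1]$:
$$\log\min[Nm,\epsilon^{-2}]-c\ \le\ R_\epsilon\ \le\ \log\min\left[Nm,\left\lceil\frac{\ln m}{2\epsilon^2}\right\rceil\right].$$

*Proof.* Theorem 1(a) gives $R_\epsilon\le\log(Nm)$. The other upper bound uses the sampling method of [18][9]. Let $P'$ be the empirical distribution of $k=\lceil(\ln m)/(2\epsilon^2)\rceil$ independent samples from a CCE $P$. Then $\mathbb E[P']=P$ and $h(P')\le\log k$. Hoeffding's lemma gives $\mathbb E[D_i(P')]\le D_i(P)+\sqrt{(\ln m)/(2k)}\le U_i(P)+\epsilon$. Schedule the finitely many values of $P'$ deterministically, with frequencies equal to their probabilities.

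For the lower bound, let $L=\lfloor N/2\rfloor\lfloor m/2\rfloor\ge Nm/9$. For an absolute constant $c_0>0$, there are an integer $M\in[c_0L,L]$ and vectors $f_1,\ldots,f_L\in\{-1,1\}^M$ with:
$$\frac1L\sum_{l=1}^L|\langle f_l,z\rangle|\ge\frac14\|z\|_2\qquad\forall z\in\mathbb R^M. \tag{8}$$
This is a standard embedding (compare [19]). For random signs and a fixed unit vector $z$, each term is sub-Gaussian with mean in $[1/\sqrt3,1]$. The average therefore lies in $[1/2,2]$ except with probability $2e^{-c_1L}$, for an absolute $c_1>0$. If $L$ is large and $M$ is a small multiple of $L$, a union bound makes this hold on a $1/10$-net of the sphere with at most $21^M$ points. The average is then at most $20/9$ on the sphere, and hence at least $1/2-2/9>1/4$. For bounded $L$, take $M=1$.

Let $\lceil N/2\rceil$ hiders have constant utility. They have at least $L$ joint actions. Partition these into $M$ nonempty cells, and let $x$ denote the cell played. Divide the vectors $f_l$ equally among the remaining players, the testers. For each of her vectors, a tester has two actions with utilities:
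$$\frac12\pm\frac14\Big(f_l(x)-\frac1M\sum_{x'}f_l(x')\Big).$$
A leftover action pays $1/2$. Let $P$ make $x$ uniform while the testers use fixed actions. Every action of a tester earns $1/2$ against $P$, so $P$ is a CCE.

For any policy $P'$, let $p$ be the distribution of $x$, and let $z$ be $p$ minus the uniform distribution. By (8), the average of $D_i(P')-1/2$ over testers is at least $\|z\|_2/16$. Under an $\epsilon$-secure implementation of $P$, the time average of $\mathbb E\|z\|_2$ therefore has $\limsup$ at most $16\epsilon$. Further:
$$h(P')\ge H(p)\ge-2\log\|p\|_2\ge-2\log\big(M^{-1/2}+\|z\|_2\big).$$
Jensen's inequality gives $\liminf_TR(T)\ge-2\log(M^{-1/2}+16\epsilon)$, which proves the lower bound. ∎

Thus the static rate of Theorem 1 remains necessary, up to an additive constant, for all tolerances $\epsilon\le(Nm)^{-1/2}$.

## VI. Conclusions

This paper bounded the secret randomness that a game manager needs against non-participants who know its algorithm and see the past. The bound is the water-filling value (2), and it is the exact worst case for three or more players with equally many actions. Each possible deviation can add to the cost, while the players' uncertainty about the current event reduces it. A modified drift-plus-penalty algorithm stays within the bound without knowing the event probabilities. The exact worst case remains open for unequal action sets, and for two players with $m$ actions each, where it lies between $C(\pi)/6$ and $C(\pi)$.

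## Appendix A: Proof of Lemma 5

If $k=1$, take any single action vector. Suppose next that all pairs belong to one player $i$, so that $k\le m$. Choose $j\ne i$. Let $S$ consist of the vectors with $\alpha_j\in\{0,\ldots,k-1\}$ and all other entries zero. Every function on $S$ is a function of $\alpha_{\bar i}$, and every $e_{i,\beta}$ is constant on $S$. Hence any basis of the functions that sum to zero satisfies (b).

Otherwise there are given pairs $(i,\beta)$ and $(j,\beta')$ with $i\ne j$, and $3\le k\le1+N(m-1)$. Define:
$$\mathcal Z=\{\alpha\in\mathcal A:\alpha_1+\cdots+\alpha_N\equiv0\pmod m\}.$$
Since $N\ge3$, the binomial theorem gives:
$$|\mathcal Z|=m^{N-1}\ge1+(N-1)(m-1)+(m-1)^2\ge k.$$
Choose $S\subseteq\mathcal Z$ of size $k$ containing three vectors whose entries $(\alpha_i,\alpha_j)$ are $(0,0)$, $(\beta,0)$, and $(0,\beta')$. These exist because a third player can balance the sum. On $\mathcal Z$, any $N-1$ entries determine the remaining one. Hence, for every player $l$, every function on $S$ extends to a function of $\alpha_{\bar l}$.

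Let $\mathcal F$ be the $(k-1)$-dimensional space of functions on $S$ that sum to zero. For each given pair $r$, let $\mathcal F_r\subseteq\mathcal F$ be the subspace orthogonal to $e_r$. It has dimension at least $k-2$. It remains to choose one vector from each $\mathcal F_r$ so that the choices are linearly independent. Rado's theorem [20] states that this is possible if every collection of $q$ of the subspaces spans a space of dimension at least $q$. The condition is immediate for $q\le k-2$.

On the three selected vectors, $e_{i,\beta}$ takes the values $(-1,1,-1)$ and $e_{j,\beta'}$ takes the values $(-1,-1,1)$. No nontrivial combination of these is constant. Hence $\mathcal F_{(i,\beta)}$ and $\mathcal F_{(j,\beta')}$ are distinct hyperplanes of $\mathcal F$, and together they span $\mathcal F$. This verifies the condition for $q=k-1$. ∎

## Appendix B: Proof of Theorem 4

Call a CCE *optimal* if its fairness is $\phi^*$. The first step shows that, for almost all utilities, all optimal policies have the same marginals $P[\alpha_{\bar i}|\omega]$ for every $i$.

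Let $\mathcal L$ be the space of utility tables in which each $\hat u_i$ is independent of $\alpha_i$. Adding an element of $\mathcal L$ changes $D_i$ and $U_i$ equally, so the set of CCEs is constant on each coset of $\mathcal L$. On the part of a coset inside the open unit cube, $\phi^*$ is a maximum of continuously differentiable functions with uniformly bounded gradients. It is therefore Lipschitz, and differentiable almost everywhere by Rademacher's theorem. As a function of the whole table, $\phi^*$ is upper semicontinuous and hence Borel. By Fubini's theorem, it is differentiable along $\mathcal L$ at almost every table.

Fix such a table and an optimal $P$. Along the coset, $\phi(U(P))$ is at most $\phi^*$, with equality at this table. The two gradients therefore agree. It follows that the numbers
$$\partial_i\phi(U(P))\,\pi[\omega]\,P[\alpha_{\bar i}|\omega]$$
are the same for all optimal $P$. Summing over $(\alpha_{\bar i},\omega)$ shows that the positive factor $\partial_i\phi(U(P))$ is also the same. Hence the marginals agree.

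Next, fix an optimal policy. Consider all policies that share its values of $D^\beta_{j,v}$ and of $\sum_{\omega:\omega_j=v}\sum_\alpha\pi[\omega]P[\alpha|\omega]\hat u_j(\alpha,\omega)$, for all $j,v,\beta$. These are all optimal CCEs, and they form a polytope with $m_j+1$ equations per label $(j,v)$. Take a vertex, and let $\mathcal M$ be the set of event vectors at which it randomizes. Lemma 1 gives:
$$\pi[\mathcal M]\le\sum_\omega\pi[\omega]\sum_jb_j(\omega)\le\sum_j(m_j+1)g_j.$$

For $\omega\notin\mathcal M$, the vertex plays a single vector $\alpha^*(\omega)$. Every optimal policy has the same marginals on $\alpha_{\bar1}$ and $\alpha_{\bar2}$, and so also plays $\alpha^*(\omega)$ whenever $\pi[\omega]>0$. Thus the affine function
$$\delta(P)=\sum_{\omega\notin\mathcal M}\pi[\omega]\big(1-P[\alpha^*(\omega)|\omega]\big)$$
vanishes on all optimal policies. Let $\delta_V$ be its maximum over CCEs of fairness at least $\phi^*-B/V$. By compactness, $\delta_V\to0$ as $V\to\infty$.

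Since utilities lie in $[0,1]$, any two policies satisfy:
$$|D_i(P)-D_i(P')|\le\pi[\mathcal M]+\delta(P)+\delta(P').$$
Applying this to $P_t$ and $\overline P(T)$, and averaging over $t<T$, gives:
$$G_i(T)\le D_i(\overline P(T))-U_i(\overline P(T))+\pi[\mathcal M]+2\delta(\overline P(T)).$$
For the unmodified algorithm, $\overline P(T)=\mathbb E[\hat P_T]$. By Lemma 6, convexity, and (7), every limit point of this sequence is a CCE of fairness at least $\phi^*-B/V$. Hence $\limsup_TG_i(T)\le\pi[\mathcal M]+2\delta_V$. Letting $V\to\infty$ proves the theorem. ∎

## References

[1] M. J. Neely. A Lyapunov optimization approach to repeated stochastic games. arXiv:1310.2648, 2013.

[2] H. Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7, 1978.

[3] A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 30, 2000.

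[4] O. Gossner and N. Vieille. How to play with a biased coin? *Games and Economic Behavior*, 41, 2002.

[5] M. Valizadeh and A. Gohari. Playing games with bounded entropy. arXiv:1702.05719, 2017.

[6] P. Cuff. State information in Bayesian games. arXiv:0911.0874, 2009.

[7] P. Hubáček, M. Naor, and J. Ullman. When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

[8] F. Germano and G. Lugosi. Existence of sparsely supported correlated equilibria. *Economic Theory*, 32, 2007.

[9] Y. Babichenko, S. Barman, and R. Peretz. Simple approximate equilibria in large games. *Proc. ACM Conference on Economics and Computation*, 2014.

[10] I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

[11] A. Soleymani, P. Jaillet, G. Farina, and A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

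[12] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[13] O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo. Flows and decompositions of games: harmonic and potential games. *Mathematics of Operations Research*, 36, 2011.

[14] J. C. Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory*, 2, 1973.

[15] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory*, 67, 2021.

[16] T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Transactions on Information Theory*, 43, 1997.

[17] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22, 1981.

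[18] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

[19] G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel Journal of Mathematics*, 40, 1981.

[20] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.
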